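# Solution Scattering Determines a Generic Molecular Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In X-ray solution scattering, each measured intensity is an incoherent sum over the multipole components of a particle, so a three-dimensional shape must be inferred from a single curve. The classical approach to this multispectral phase retrieval problem describes the particle by an envelope, a radial function expanded in spherical harmonics up to order $L$. Uniqueness of the reconstruction has long been supported by simulations at low orders. We prove it for every $L\ge3$: outside a proper algebraic subset, an envelope is determined by its scattering curve, up to rotation and reflection, among all envelopes of order at most $L$. Moreover, $(L+1)^2-2$ intensities suffice, which is within one of the smallest possible number, and the reconstruction is Lipschitz stable. The proof continues the distribution of distances to the complex plane and uses Hodge theory to read the critical points of the envelope from its monodromy.

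**Key words.** Multispectral Phase Retrieval, Solution Scattering, Uniqueness, Torelli Theorems

## 1. Introduction

Multispectral phase retrieval asks for a signal $\rho$ given sums of squared magnitudes $b_i=\|A_i\rho\|^2$. Roig-Solvas, Makowski and Brooks [18] showed that the proximal operator of each term of the associated least-squares problem can be minimized globally and efficiently, which makes splitting methods available. Their leading application is X-ray solution scattering. In that application a further question arises, whichever algorithm is used: does a perfect fit identify the particle?

A homogeneous particle $K\subset\mathbb R^3$ in solution produces the rotationally averaged intensity
$$I(s)=4\pi\sum_{l,m}\Big|\int_K j_l(s|x|)\,Y_{lm}(x/|x|)\,dx\Big|^2=\int_K\int_K\frac{\sin s|x-y|}{s|x-y|}\,dx\,dy,\tag{1.1}$$
where $j_l$ are the spherical Bessel functions. Following Stuhrmann and Svergun [20, 21], the particle is modeled by a positive *envelope* of order $L$:
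$$K_F=\{ru:\ u\in S^2,\ 0\le r\le F(u)\},\qquad F=\sum_{l\le L}\sum_{|m|\le l}f_{lm}Y_{lm}.$$
Writing $I_F$ for its intensity, one then solves
$$\min_F\ \sum_{i=1}^T\big(I_F(s_i)-b_i\big)^2.\tag{1.2}$$

Svergun, Volkov, Kozin and Stuhrmann [22] posed the uniqueness question for this model and found unique reconstructions in simulations at low orders. We know of no proof; see [12] for the broader state of the question. Knowing $I$ is equivalent to knowing the distribution of distances in $K$, so the question is also a form of Blaschke's problem on chord lengths. That problem has counterexamples [13, 14], and positive results exist for generic point configurations [5] and generic polygons [23, 15]. Those results rely on vertices and edges, which an envelope lacks. Other uniqueness theorems use oriented data [11], or a full second moment together with a prior in generic position [3].

In this work we prove that, for every $L\ge3$, the curve $I_F$ determines a generic envelope up to an orthogonal transformation (Theorem 2.9). The competing envelope may be any positive envelope of order at most $L$. No convexity, symmetry or closeness to a ball is assumed, and the curve need only be known on an interval and up to a constant factor. We also show that $T=(L+1)^2-2$ intensities give uniqueness and stability in (1.2) (Corollary 3.1).

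The plan follows generic Torelli theorems, in which a polynomial is recovered from Hodge-theoretic data through its Jacobian ideal [10]. Here only one period function is observed, and it belongs to a non-compact family of threefolds. The main new step is to single out four differential forms by their integrability. Their local monodromy reveals the complex critical points of $F$.

Section 2 recasts the problem over the complex sphere and proves uniqueness. Section 3 treats finitely many noisy measurements. Section 4 discusses the scope of the results.

## 2. Global Uniqueness of the Envelope

Fix $L\ge3$ and put $N=(L+1)^2$. Let $\mathcal P$ be the $N$-dimensional space of sums $F=F_0+\dots+F_L$ of real homogeneous harmonic polynomials. Let $\mathcal P^+$ be the open cone of those that are positive on $S^2$. A property is *generic* if it holds outside a proper algebraic subset of $\mathcal P$, or equivalently outside a semialgebraic set of dimension less than $N$. We use the standard facts on semialgebraic dimension and choice from [4].

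### 2.1. Recasting

The function $I_F$ is entire. By (1.1), knowing it on an interval is equivalent to knowing all the moments
$$\mu_k(F)=\int_{K_F}\int_{K_F}|x-y|^{2k}\,dx\,dy.$$
Polar coordinates show that each $\mu_k$ is a polynomial in $F$.

On $\mathbb C^3$, the products $\cdot$ and $\times$ are bilinear and $|\cdot|$ is the Hermitian norm. Let $Q=\{u\cdot u=1\}$. The complexification $\mathcal P_{\mathbb C}$ consists of the restrictions to $Q$ of all polynomials of degree at most $L$. The closure of $Q$ is
$$\bar Q=\{[h:\mathbf u]\in\mathbb P^3:\ \mathbf u\cdot\mathbf u=h^2\},$$
with conic at infinity $Q_\infty=\{h=0\}$. The parametrization
$$u=\frac{(1-z\zeta,\ i(1+z\zeta),\ z+\zeta)}{z-\zeta}\tag{2.1}$$
identifies $\bar Q$ with $\mathbb P^1\times\mathbb P^1$ and $Q_\infty$ with the diagonal. We call the zeros of $F_L$ on $Q_\infty$ the *roots*.

We write $DF$ for the gradient in $\mathbb C^3$ and $\nabla F$ for its part tangent to $Q$. The set of critical points of $F$ on $Q$ is $C_F$. The components of $J=J_F=u\times\nabla F$ are the derivatives of $F$ along rotations, and they belong to $\mathcal P_{\mathbb C}$.

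For $(u,v)\in Q^2$ put
$$a=F(u),\quad b=F(v),\quad c=u\cdot v,\quad x=au,\quad y=bv.$$
The squared distance between two points of the complexified boundary is
$$\Phi=(x-y)\cdot(x-y)=a^2+b^2-2abc.$$
It is invariant under the swap $\iota(u,v)=(v,u)$.

The map $u\mapsto x$ is not proper, so we enlarge $Q$. Consider the line bundle
$$E=\{([h:\mathbf u],x)\in\bar Q\times\mathbb C^3:\ x\in\mathbb C\mathbf u\}.$$
We give it the complete metric obtained by adding $|dx|^2/(1+|x|^2)$ to the Fubini–Study metric. Over $Q$ it has coordinates $(u,a)$, with $x=au$. Let $X\subset E$ be the closure of the graph $a=F(u)$. Normalize one coordinate of $\mathbf u$ to $1$ and write $x=\varrho\,\mathbf u$. The equation of $X$ is then
$$\textstyle\sum_l h^{L-l}F_l(\mathbf u)=\varrho\,h^{L+1}.\tag{2.2}$$
If the roots are simple, $X$ is smooth. It consists of $Q$ and one line over each root, near which $(\varrho,h)$ are coordinates.

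We call $F$ *admissible* if the following conditions hold.

* **(A1)** There are $2L$ simple roots, and $F_{L-1}$ vanishes at none of them.
* **(A2)** The critical points $w\in C_F$ are nondegenerate, and the numbers $F(w)^2$ are nonzero and distinct. For each such $w$, $F$ has exactly $2L$ distinct zeros on the conic $Q\cap w^\perp$.
* **(A3)** The critical points of $\Phi$ on $Q^2$ with $ab\,\Phi\ne0$ are nondegenerate. Their values differ from the numbers in (A2), and two of them have the same value only if $\iota$ exchanges them.
* **(A4)** No sequence in $X^2$ satisfies $|x|+|y|\to\infty$, $\|d\Phi\|\to0$ and $\Phi\to\tau\in\mathbb C\setminus\{0\}$.

These conditions are semialgebraic and invariant under $O(3)$. By Bézout's theorem, the zeros in (A2) are simple and no root is orthogonal to $w$.

### 2.2. Proof of Global Uniqueness

Lemmas 2.1 and 2.2 show that admissibility is generic. Lemma 2.3 lists the critical points of $\Phi$, and Lemma 2.4 shows that $C_F$ determines $F$ up to an affine change of its values.

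Lemma 2.5 identifies a four-dimensional space of forms. Lemma 2.6 shows that these forms lie in one irreducible local system and that their monodromy encodes $C_F$. Lemma 2.7 recovers this local system from $I_F$. Lemma 2.8 deduces uniqueness among admissible envelopes, and Theorem 2.9 removes the assumption on the competitor.

**Lemma 2.1.** *Conditions (A1)–(A3) are generic.*

*Proof.* It suffices to work in $\mathcal P_{\mathbb C}$. Harmonics of degree $l$ restrict to arbitrary binary forms of degree $2l$ on $Q_\infty$, which gives (A1).

The pairs $(F,w)$ with $\nabla F(w)=0$ form a vector bundle over $Q$, hence an irreducible variety of dimension $N$. Nondegeneracy, $F(w)\neq0$ and the condition on the $2L$ zeros are Zariski open on this variety. They hold for $F=u_3+\operatorname{Re}(u_1+iu_2)^L$ and $w=e_3$. The pairs that violate them therefore project to a set of dimension less than $N$.

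Put $A=a-bc$ and $B=b-ac$. The critical point equations of $\Phi$ are
$$A\nabla F(u)=ab\,(v-cu),\qquad B\nabla F(v)=ab\,(u-cv).\tag{2.3}$$
Consider a solution with $ab\,\Phi\ne0$, so that $u\ne v$. If $A=0$, then $v=cu$ and $c^2=1$, which gives $\Phi=A^2+b^2(1-c^2)=0$. Thus $A\ne0$, and likewise $B\ne0$. Since $L\ge3$, we can vary $\nabla F(u)$ and $\nabla F(v)$ freely while fixing $a$ and $b$. Equations (2.3) are therefore transversal in $(F,u,v)$. By the algebraic Sard theorem, these critical points are nondegenerate for generic $F$.

Near a generic $F$, the critical points in (A2) and (A3) move holomorphically. The differentials of their values in a direction $f$ are, respectively,
$$2F(w)f(w)\qquad\text{and}\qquad 2Af(u)+2Bf(v).$$
All coefficients are nonzero, and evaluations at up to four distinct points are linearly independent on $\mathcal P_{\mathbb C}$. So two of these values can agree identically only if they come from the same point $w$ or the same unordered pair $\{u,v\}$. ∎

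**Lemma 2.2.** *Condition (A4) is generic.*

*Proof.* Otherwise (A4) fails on an open set of $F$ on which (A1) holds. Since $Q^2$ is dense in $X^2$, there are semialgebraic maps $\tau(F)\neq0$ and $p(F,\epsilon)\in Q^2\subset X^2$ with
$$|\Phi(p)-\tau|<\epsilon,\qquad \|d\Phi(p)\|<\epsilon,\qquad |x|+|y|>1/\epsilon.$$
We apply Puiseux's theorem with parameters [16]. After shrinking the open set, $u,v,x,y$ are convergent Laurent series in a root of $\epsilon$, with coefficients analytic in $F$. We may assume that each of these vectors is identically zero or has a nowhere vanishing leading coefficient.

Fix such an $F$, and let a dot denote differentiation in a direction $f\in\mathcal P$. As $\epsilon\to0$ we have $|\dot u|=O(|u|)$ and $|\dot x|=O(|x|)$, and similarly for $v$ and $y$. Hence $\dot p$ has bounded length in $E^2$. Also $d\Phi(\dot p)$ is bounded, because the series of $\Phi(p)$ has no negative powers.

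Since $d\Phi$ is small along $X^2$, there are multipliers $\alpha,\beta\in\mathbb C$, depending on $\epsilon$, such that on $T_pE^2$
$$\big\|\tfrac12d\Phi-\alpha\,d(a-F(u))-\beta\,d(b-F(v))\big\|\to0.\tag{2.4}$$
Evaluating on $\dot p$ shows that the functionals
$$\Lambda(f)=\alpha f(u)+\beta f(v)$$
remain bounded on $\mathcal P$, and thus on $\mathcal P_{\mathbb C}$. Take $f=\ell_1\ell_2^{L-1}$, where the $\ell_i$ are affine functions with unit coefficient vectors, $\ell_1(v)=0$, and both $|\ell_i(u)|$ are as large as possible. This choice and its mirror image give
$$\big(|\alpha||u|^L+|\beta||v|^L\big)\operatorname{dist}(u,v)=O(1),\tag{2.5}$$
where dist is the Fubini–Study distance.

For fixed $k\in\mathbb C^3$, consider the vector fields on $E$ with $(u,a)$-components
$$(k\times u,\ 0),\qquad(0,\ a),\qquad\big(k-(k\cdot u)u,\ a\,k\cdot u\big).$$
They project to holomorphic fields on $\bar Q$ and move $x$ with velocities $k\times x$, $x$ and $ak$. They therefore have bounded length. Inserting them in (2.4), on either factor, gives
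$$\begin{aligned}x\times y-\alpha J(u)&\to0,&\qquad y\times x-\beta J(v)&\to0,\\ x\cdot(x-y)-\alpha a&\to0,& y\cdot(y-x)-\beta b&\to0,\end{aligned}\tag{2.6}$$
$$b(y-x)-\beta\,(y-\nabla F(v))\to0.\tag{2.7}$$
In particular $\Lambda(F)\to\tau$ and $\Lambda(k\cdot J)\to0$. Pass to a sequence along which $(u,v)\to(u_*,v_*)\in\bar Q^2$. At least one limit lies on $Q_\infty$. Up to symmetry there are three cases.

*Case 1: $u_*\in Q_\infty$ is not a root.* Put $R=|u|$ and $J=J(u)$. Then $|a|\asymp R^L$ and $J=O(R^L)$. From $J\cdot J=DF\cdot DF-(u\cdot DF)^2$ we get $J\cdot J/a^2\to-L^2$. Lagrange's identity reads
$$a^2\Phi=\big(x\cdot(x-y)\big)^2+(x\times y)\cdot(x\times y).$$
With (2.6), it yields $\alpha^2\to\tau/(1-L^2)\ne0$.

By (2.5), $\operatorname{dist}(u,v)=O(R^{-L})$, so $|u-v|=O(R^{2-L})$. It follows that $b/a\to1$ and $c\to1$. Next,
$$e:=u\times v=\frac{\alpha J+o(1)}{ab}=O(R^{-L}).$$
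The identities $e\cdot e=1-c^2$ and $v=cu+e\times u$ give $c=1+O(R^{-2L})$ and $v-u=e\times u+O(R^{1-2L})$. Taylor's formula then gives $b-a=e\cdot J+O(R^{-L})$. Using (2.6) once more,
$$\alpha=a-bc+o(1)=-e\cdot J+o(1)=L^2\alpha+o(1),$$
which is a contradiction.

*Case 2: every limit on $Q_\infty$ is a root, $u_*$ is a root, and $v_*\ne u_*$.* By (2.5), $|\alpha||u|^L$ and $|\beta||v|^L$ are bounded. Since $a=o(|u|^L)$, we have $\alpha a\to0$, and so $\beta b\to\tau\neq0$. Therefore $v_*$ is not a root, and it lies in $Q$. Now $\beta$ and $y$ are bounded and $b$ stays away from zero. By (2.7), $x$ is bounded too, which is a contradiction.

*Case 3: $u_*=v_*$ is a root.* Rotate it to $z=\zeta=0$ in (2.1). The function $\ell=1/(z-\zeta)$ is linear in $u$, and $F=P(z,\zeta)\,\ell^L$ with $P(0,0)=0$. The field $\xi=z\partial_z+\zeta\partial_\zeta$ is an infinitesimal complex rotation, so $\xi F=k\cdot J$ for some $k$. Thus $f=F+\xi F/(L-1)$ satisfies $\Lambda(f)\to\tau$.

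On the other hand, $\tilde f=f/\ell^L=(\xi P-P)/(L-1)$ vanishes to second order at the root. By (2.5),
$$\Lambda(f)=\Lambda(\ell^L)\,\tilde f(v)+\alpha\,\ell(u)^L\big(\tilde f(u)-\tilde f(v)\big)\to0.$$
This contradicts $\tau\ne0$. ∎

In Lemmas 2.3–2.7, $F\in\mathcal P^+$ is admissible.

**Lemma 2.3.** *The critical points of $\Phi$ on $X^2$ with a given value $\lambda\ne0$ lie in $Q^2$ and are nondegenerate. If $\lambda=F(w)^2$ with $w\in C_F$, they are the $2L$ points $(u,w)$ with $F(u)=u\cdot w=0$, together with their swaps. For any other $\lambda\neq0$ there are none, or there is one pair $\{p,\iota p\}$.*

*Proof.* Suppose that the first component of such a point lies on the line over a root $n$. There $\partial_\varrho x=n$ and $\partial_hx=\varrho n'$, where $n'=\partial_h\mathbf u$. Differentiating $\mathbf u\cdot\mathbf u=h^2$ and (2.2) gives
$$n\cdot n'=0,\qquad DF_L(n)\cdot n'=-F_{L-1}(n)\ne0.$$
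Since $DF_L(n)\cdot n=0$, the vectors $n$ and $n'$ span $n^\perp$.

If $\varrho\ne0$, criticality forces $x-y\in\mathbb Cn$, so $\Phi=0$. If $\varrho=0$, then $x=0$ and $y\cdot y=\lambda\ne0$. The second component is then a point $v\in Q$, and criticality gives $v\in C_F$ and $n\cdot v=0$. This contradicts (A2).

On $Q^2$, condition (A3) covers the case $ab\ne0$. If $a=0$, then $b\ne0$ and $\nabla F(u)\ne0$, so (2.3) reduces to $c=0$ and $v\in C_F$. By (A2), $(a,c,v)$ are local coordinates there. In them $\Phi=F(v)^2+a(a-2bc)$, which has a nondegenerate Hessian. ∎

**Lemma 2.4.** *A polynomial of degree at most two that vanishes on $C_F$ vanishes on $Q$. If $G\in\mathcal P_{\mathbb C}$ and $\nabla G=0$ on $C_F$, then $G\in\operatorname{span}(1,F)$.*

*Proof.* Let $\mathcal T$ be the rank two bundle of vector fields on $\bar Q$ that are tangent to $Q_\infty$. Its determinant is $\mathcal O(1)$, and its global sections are the infinitesimal complex rotations.

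Consider the map $\mathcal T\to\mathcal O(L)$ given by $\xi\mapsto\xi F$. Near $Q_\infty$ we can write $F=P/h^L$, so that $h^LdF=dP-LP\,dh/h$. By (A1), the map has no zero on $Q_\infty$. By (A2), its zero scheme is the reduced set $C_F$. With $\mathcal I$ the ideal sheaf of $C_F$, the Koszul sequence is
$$0\to\mathcal O(1-L)\to\mathcal T\to\mathcal I(L)\to0.$$
We have $H^1(\bar Q,\mathcal O(j))=0$ for all $j$. Hence $H^0(\mathcal T(j))\to H^0(\mathcal I(L+j))$ is always surjective, and it is injective for $j\le L-2$.

The tangent bundle of $\mathbb P^1\times\mathbb P^1$ has no sections after a negative twist. Taking $j=2-L$ proves the first claim.

Taking $j=0$ shows that $J_G=SJ_F$ for a constant matrix $S$. Since $u\cdot J_G=0$, the section $(S^Tu)\times u$ of $\mathcal T(1)$ annihilates $F$. By injectivity it is zero. So $S$ is a scalar $\kappa$, and $G-\kappa F$ is constant. ∎

Let $\omega$ be the product of the holomorphic area forms on the two factors of $Q^2$. It vanishes nowhere and is invariant under $\iota$ and $SO(3,\mathbb C)^2$. For $k=0,1$ put
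$$\theta_k=\frac{2L+1+k(L+1)}{2L(L+1)}<\frac12 .$$
Let $W_k$ be the space of $\iota$-invariant holomorphic functions $g$ on $Q^2$ such that
$$\int_{Q^2}|g|^2\,|\Phi|^{-2\theta_k}\,|\omega|^2<\infty.$$

**Lemma 2.5.** *$W_0$ consists of the constants, and $W_1=\{g_0+e\cdot(u+v):\ g_0\in\mathbb C,\ e\in\mathbb C^3\}$.*

*Proof.* Put $m=|u|^{2L}+|v|^{2L}+(|u||v|)^{L+1}$, so that $|\Phi|=O(m)$. The area form is a multiple of $dz\wedge d\zeta/(z-\zeta)^2$. Hence the shell $R\le|u|<2R$ has measure comparable to $R^2$.

*Necessity.* If $g\in W_k$, then $g$ is square integrable with weight $m^{-2\theta_k}$. This weight is invariant under the compact group $SO(3)^2$, so each spherical harmonic component of $g$ is also square integrable. Consider a nonzero component of bidegree $(l,l')$ with $l\ge l'$. By Schur orthogonality, its mean square over the orbit of $(u,v)$ is comparable to $|u|^{2l}|v|^{2l'}$. Convergence on the shells $|u|\asymp2^{(L+1)j}$, $|v|\asymp2^{(L-1)j}$ requires
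$$l(L+1)+l'(L-1)<k(L+1)+1.$$
Thus $l'=0$ and $l\le k$.

*Sufficiency.* Let $\Gamma$ be a compact neighborhood of the identity in $SO(3,\mathbb C)^2$. We claim that, for $0<\theta<1/2$,
$$\sup_{p\in Q^2}\int_\Gamma\big|\Phi(\gamma p)/m(p)\big|^{-2\theta}\,d\gamma<\infty.\tag{2.8}$$
We use the following consequence of [9, Main Theorem 0.2]. Suppose that holomorphic functions $\phi_j$ converge locally uniformly to $\phi$, and that $|\phi|^{-2\theta}$ is locally integrable for every $0<\theta<1/2$. Then, for each such $\theta$, the integrals of $|\phi_j|^{-2\theta}$ over a compact set converge to that of $|\phi|^{-2\theta}$.

The functions $\gamma\mapsto\Phi(\gamma p)/m(p)$ form a bounded subset of a finite-dimensional space. It therefore suffices to check the integrability hypothesis on the closure of this set. The hypothesis holds for any function that vanishes to order at most two everywhere.

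The function $\Phi$ itself is of this kind. At a zero with $ab=0$, both $a$ and $b$ vanish and are part of a coordinate system. At a zero with $ab\ne0$, the maps $x$ and $y$ are immersions. The mixed Hessian $-2\,dx\cdot dy$ is then nonzero, since two planes in $\mathbb C^3$ cannot be orthogonal.

The remaining limits arise from $p\to\infty$, say with $|u|\ge|v|$. They have the form
$$c_1F_L(\gamma_1n)^2-2c_2\,F_L(\gamma_1n)\,F_L(\gamma_2n')\,(\gamma_1n\cdot\gamma_2n'),\qquad c_1+c_2=1,$$
for nonzero null vectors $n,n'$. The group $SO(3,\mathbb C)$ is transitive on such vectors, which we parametrize locally as $r\,(1-z^2,i(1+z^2),2z)$ with $r\neq0$. The limit is thus the pullback, under a submersion, of
$$f(z)\,\big[c_1r^{2L}f(z)+4c_2(rr')^{L+1}f(z')(z-z')^2\big],$$
where $f$ has simple zeros.

If $c_1\ne0$, the bracket has nonzero differential at each of its zeros: use $\partial_z$ when $f(z)=0$ and $\partial_{r'}$ otherwise. The order of vanishing of the product is then at most two. If $c_1=0$, the function locally divides $zz'(z-z')^2$ in suitably centered coordinates. In polar coordinates, $|zz'(z-z')^2|^{-2\theta}$ is seen to be locally integrable for $\theta<1/2$. This proves (2.8).

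The weight $(|u|+|v|)^{2k}$ changes by a bounded factor under $\Gamma$. Averaging over $\Gamma$, we see that it remains to integrate $(|u|+|v|)^{2k}m^{-2\theta_k}$. For $i\ge j\ge0$, the shell $|u|\asymp2^i$, $|v|\asymp2^j$ contributes $O(4^{\chi(i,j)})$, where
$$\chi(i,j)=(k+1)i+j-\theta_k\max\{2Li,\ (L+1)(i+j)\}.$$
This function is linear on the two cones bounded by $(1,0)$, $(L+1,L-1)$ and $(1,1)$. Its values at these vectors are $-L/(L+1)$, $-1$ and $-(k+1)/L$. The sum over the shells therefore converges. ∎

We now turn to the threefolds $Y_t=\{\Phi=t\}\subset X^2$. Choose a smooth projective compactification of $X^2$ to which $\iota$ and $\Phi:X^2\to\mathbb P^1$ extend, and call its fibers $\bar Y_t$. Over a cofinite set $\mathcal B\subset\mathbb C\setminus\{0\}$, these fibers are smooth, $Y_t$ is dense in $\bar Y_t$, and the family of pairs is topologically locally trivial. Define a local system on $\mathcal B$ by
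$$\mathbb H_t=\operatorname{im}\big(H^3(\bar Y_t,\mathbb C)^\iota\to H^3(Y_t,\mathbb C)\big).$$
We use three standard facts.

**(H1)** [7] The kernel of $H^3(\bar Y_t)\to H^3(Y_t)$ is a Hodge substructure with no part of type $(3,0)$ or $(0,3)$. Consequently $\mathbb H$ is a polarized variation of Hodge structure. Its top piece $\mathbb H^{3,0}_t$ consists of the invariant holomorphic 3-forms on $\bar Y_t$, with the $L^2$ norm.

**(H2)** [8, §§1.12–1.13] A polarized complex variation of Hodge structure on $\mathcal B$ is an orthogonal direct sum of subvariations whose local systems are irreducible. On an irreducible local system, such a structure is unique up to a shift of indices. The polarization is unique up to a scalar, by Schur's lemma.

**(H3)** [1] A nondegenerate critical point $p\in Q^2$ with value $\lambda$ has a vanishing sphere $\delta_p\subset Y_t$ for $t$ near $\lambda$. There is $\kappa_p\neq0$ such that, for holomorphic $g$,
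$$\int_{\delta_p}g\,\omega/d\Phi=\kappa_p\,g(p)\,(t-\lambda)+O(|t-\lambda|^2).\tag{2.9}$$
Suppose that all critical points over $\lambda$ are of this kind, and that $\Phi$ is a trivial fibration near $\lambda$ outside small balls around them. Then the monodromy around $\lambda$ acts on $H_3(Y_t)$ and $H^3(Y_t)$ by
$$(M_\lambda-1)\gamma=\pm\sum_p(\gamma\cdot\delta_p)\,\delta_p,\qquad (M_\lambda-1)\phi=\pm\sum_p\langle\phi,\delta_p\rangle\,\delta_p^*.\tag{2.10}$$
Here $\delta_p^*$ is the Poincaré dual of $\delta_p$.

Formula (2.10) applies to every $\lambda\ne0$. Indeed, by (A4) and Lemma 2.3, $\|d\Phi\|$ is bounded below outside the balls, over a small disc around $\lambda$. Constant vector fields on the disc thus have bounded lifts tangent to the boundary spheres. The metric is complete, so their flows give the trivialization, as in [6, 17].

Write $\sigma_g=g\,\omega/d\Phi$. A locally square integrable holomorphic form of top degree extends across any proper analytic subset. Together with Fubini's theorem, this shows that $g\mapsto\sigma_g$ gives an identification
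$$W_k=\Big\{\text{holomorphic sections }\sigma\text{ of }\mathbb H^{3,0}:\ \int_{\mathcal B}\|\sigma(t)\|^2\,|t|^{-2\theta_k}\,|dt|^2<\infty\Big\}.\tag{2.11}$$
For $\lambda\neq0$, let $t\to\lambda$ along a ray, and identify the fibers along the ray by parallel transport. Define
$$Z_\lambda=\{g\in W_1:\ (M_\lambda-1)\sigma_g(t)=o(|t-\lambda|)\}.$$
Finally, for $w\in\mathbb C^3$, put $g_w=w\cdot(u+v)-1$.

**Lemma 2.6.** *The space $Z_\lambda$ consists of the $g\in W_1$ that vanish at every critical point with value $\lambda$. It equals $\mathbb Cg_w$ if $\lambda=F(w)^2$ with $w\in C_F$, and otherwise it has dimension at least three. Moreover, a single irreducible summand $\mathbb V_F$ of $\mathbb H$ contains $\sigma_g$ for all $g\in W_1$.*

*Proof.* By (2.9) and (2.10), $g\in Z_\lambda$ exactly when $\sum_p\kappa_pg(p)\,\delta_p^*=0$ in $H^3(Y_t)$. This holds if every $g(p)$ vanishes.

Conversely, suppose that it holds. By (H1), the Poincaré dual of the cycle $\sum_p\kappa_pg(p)\,\delta_p$ in $\bar Y_t$ has no $(3,0)$ part. So $\overline{\sigma_g}$ integrates to zero over this cycle. Dividing by $\overline{t-\lambda}$ and letting $t\to\lambda$ gives $\sum_p|\kappa_pg(p)|^2=0$. This proves the first claim.

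If $\lambda=F(w)^2$, the $2L$ points $u$ of Lemma 2.3 lie on a smooth conic, so they span $w^\perp$ affinely. Hence $g_0+e\cdot(u+w)$ vanishes at all of them exactly when $e\in\mathbb Cw$ and $g_0=-e\cdot w$. For any other $\lambda$, Lemma 2.3 imposes at most one linear condition.

Decompose $\mathbb H$ as in (H2), and let $\pi$ be the projection onto a summand. It is flat, preserves $\mathbb H^{3,0}$ and does not increase norms. By (2.11) it acts on $W_1$, and it preserves each $Z_\lambda$. So each $g_w$ with $w\in C_F$ lies in the kernel or the image of $\pi|_{W_1}$.

If both subspaces were proper, $C_F$ would lie in a union of two affine planes, contrary to Lemma 2.4. Each projection is therefore zero or the identity on $W_1$, and exactly one is the identity. ∎

Next we connect this summand to the measurements. When two envelopes are compared, we use a common set $\mathcal B$.

**Lemma 2.7.** *The local system $\mathbb V_F$ is determined up to isomorphism by any positive multiple of $I_F$.*

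*Proof.* Let $\nu$ be the outer unit normal of $K_F$. The form $\eta=(\nu_x\cdot\nu_y)\,dS_x\,dS_y$ on $\partial K_F\times\partial K_F$ is the restriction of
$$\sum_{i<j}dx_i\wedge dx_j\wedge dy_i\wedge dy_j.$$
It thus extends to an $\iota$-invariant holomorphic form on $X^2$. The divergence theorem, applied in both variables, gives
$$\int\eta=0,\qquad\int\Phi^{k+1}\eta=-(2k+2)(2k+3)\,\mu_k(F).$$
So the data determine the compactly supported signed measure $\Phi_*\eta$ up to a factor.

Let $\lambda$ be the squared diameter of $K_F$. By (A3), the maximum $\lambda$ of $\Phi$ on $S^2\times S^2$ is attained at one nondegenerate pair $p,\iota p$. For real $t$ slightly below $\lambda$, the real level set is the cycle $\delta=\delta_p+\iota_*\delta_p$. The density of $\Phi_*\eta$ there is
$$\Pi(t)=\pm\int_\delta\eta/d\Phi .$$
It is nonzero, because $\nu_x\cdot\nu_y=-1$ at $p$. In particular, $\lambda$ is the right endpoint of the support of $\Phi_*\eta$.

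Let $\mathbb S$ be the span of the analytic continuations of the germ $\Pi$ along loops in $\mathcal B$. This is a nonzero representation of $\pi_1(\mathcal B,t)$, and it is determined by the data. We show that its only irreducible quotient is the dual $\mathbb V_F^*$.

Let $\mathbb D\subset H_3(Y_t,\mathbb C)^\iota$ be the subrepresentation generated by $\delta$. Integration of $\eta/d\Phi$ maps $\mathbb D$ onto $\mathbb S$. The natural map $\mathbb D\to\mathbb V_F^*$ is nonzero, by (2.9) with $g=1$, and is therefore onto. Lemma 2.6 gives $1\notin Z_\lambda$. So $M_\lambda$ acts nontrivially on $\mathbb V_F^*$, and hence on $\mathbb D$.

By (2.10), $(M_\lambda-1)\mathbb D\subset\mathbb C\delta$. A proper subrepresentation of $\mathbb D$ does not contain $\delta$, so $M_\lambda$ fixes it pointwise. The sum of all proper subrepresentations is then also fixed pointwise, and so it is proper. Thus $\mathbb D$ has exactly one irreducible quotient, namely $\mathbb V_F^*$. The same holds for its nonzero quotient $\mathbb S$. ∎

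**Lemma 2.8.** *If $F,G\in\mathcal P^+$ are admissible and $I_G$ is a multiple of $I_F$, then $F=G\circ U$ for some $U\in O(3)$.*

*Proof.* Lemma 2.7 gives an isomorphism of local systems $\Psi:\mathbb V_F\to\mathbb V_G$. By (H2), it respects the Hodge decompositions up to a shift and multiplies norms by a constant. On both sides the top nonzero piece has type $(3,0)$, so the shift is zero.

By (2.11) and Lemma 2.6, $\Psi$ induces a linear automorphism of $W_1$ that preserves $W_0$. We normalize it so that $\Psi1=1$. Since $\Psi$ commutes with monodromy, it maps each $Z_\lambda$ for $F$ onto the corresponding space for $G$. Lemma 2.6 now provides, for each $w\in C_F$, a point $w'\in C_G$ with
$$\Psi g_w\in\mathbb Cg_{w'},\qquad G(w')^2=F(w)^2 .$$

Consider the quadratic form $q=e\cdot e-g_0^2$ on $W_1$. The polynomial $w\mapsto q(\Psi g_w)$ vanishes on $C_F$, hence on $Q$ by Lemma 2.4. So $q\circ\Psi$ is a multiple of $q$, and the multiple is $1$ because $\Psi1=1$. It follows that $\Psi(g_0,e)=(g_0,Re)$ for some $R\in O(3,\mathbb C)$, and that $w'=Rw$.

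The function $G\circ R$ is critical on $C_F$, so Lemma 2.4 gives $G\circ R=\kappa F+\kappa_0$. The same lemma shows that $C_F$ has at least nine points. The equation $(\kappa F(w)+\kappa_0)^2=F(w)^2$ thus holds for at least three distinct values $F(w)$. Hence $\kappa_0=0$ and $\kappa=\pm1$. The degree zero components of $F$ and $G\circ R$ are the positive numbers $F_0$ and $G_0$, so $\kappa=1$.

It remains to make $R$ real. Write its polar decomposition as $R=U\exp(iS)$, with $U\in O(3)$ and $S$ real and skew-symmetric. Then $G\circ U=F\circ\exp(-iS)$, and conjugating coefficients gives $G\circ U=F\circ\exp(iS)$. So $F$ is fixed by the square of the operator $f\mapsto f\circ\exp(iS)$. This operator is positive definite on $\mathcal P_{\mathbb C}\subset L^2(S^2)$, being the exponential of a Hermitian operator. It therefore fixes $F$, and $G\circ U=F$. ∎

**Theorem 2.9.** *Let $L\ge3$, and let $F\in\mathcal P^+$ be generic. Suppose that $G\in\mathcal P^+$ satisfies $I_G=\kappa I_F$ on an open interval, for some $\kappa>0$. Then $\kappa=1$ and $G=F\circ U$ for some $U\in O(3)$.*

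*Proof.* The two curves are proportional exactly when $\mu_k(G)\mu_0(F)=\mu_k(F)\mu_0(G)$ for all $k$. By Hilbert's basis theorem, used as in [2], the equations with $k\le k_0$ suffice for some $k_0$. So proportionality means equality under the semialgebraic map
$$\mu=(\mu_k/\mu_0)_{k\le k_0}.$$

Let $\mathcal N\subset\mathcal P^+$ be the set of non-admissible envelopes. It is $O(3)$-invariant, and Lemmas 2.1 and 2.2 give $\dim\mathcal N\le N-1$. On the part of $\mathcal N$ with finite stabilizers, the fibers of $\mu$ have dimension at least three. The other elements of $\mathcal N$ are rotations of envelopes symmetric about a fixed axis, so their image has dimension at most $L+1\le N-4$. Hence $\dim\mu(\mathcal N)\le N-4$.

By Lemma 2.8, the fibers of $\mu$ on the admissible set have dimension at most three. The admissible $F$ with $\mu(F)\in\mu(\mathcal N)$ therefore form a set of dimension at most $N-1$. For any other admissible $F$, the competitor $G$ must be admissible, and Lemma 2.8 applies. ∎

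## 3. Recovery from Finitely Many Intensities

We return to (1.2). Fix an open interval $\mathcal S\subset(0,\infty)$. For sampling points $s_1,\dots,s_T\in\mathcal S$, write $\mathbf b(G)=(I_G(s_i))_{i\le T}$.

**Corollary 3.1.** *Let $L\ge3$, let $F\in\mathcal P^+$ be generic, and let $T\ge(L+1)^2-2$. For almost every $(s_1,\dots,s_T)\in\mathcal S^T$, the following hold.*

1. *With data $\mathbf b(F)$, the global minimizers of (1.2) over $\mathcal P^+$ are exactly the envelopes $F\circ U$ with $U\in O(3)$.*
2. *For each compact $\mathcal K\subset\mathcal P^+$ containing $F$, there is a constant $C$ with the following property. For any noise vector $\varepsilon$, every global minimizer $G$ of (1.2) over $\mathcal K$ with data $\mathbf b(F)+\varepsilon$ satisfies*
$$\min_{U\in O(3)}\|G-F\circ U\|\le C\|\varepsilon\|.$$

*If $T<(L+1)^2-3$, then for any choice of sampling points the first statement fails for almost every $F$.*

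*Proof.* We use a dimension count in the manner of [19]. Every orbit of $O(3)$ meets the $(N-3)$-dimensional subspace of $\mathcal P$ on which the quadratic component is diagonal. Let $\mathcal U$ be the set of positive envelopes in this subspace that are not in the orbit of $F$.

For $G\in\mathcal U$, the entire function $I_G-I_F$ is nonzero by Theorem 2.9. Hence the real analytic set
$$\{(G,s_1,\dots,s_T)\in\mathcal U\times\mathcal S^T:\ \mathbf b(G)=\mathbf b(F)\}$$
has discrete fibers over $\mathcal U$. Its dimension is at most $N-3<T$, so its projection to $\mathcal S^T$ has measure zero. This proves the first statement.

The generic fibers of $\mu$ are orbits. By the constant rank theorem, the kernel of $d\mu$ at a generic $F$ is the tangent space to the orbit. This tangent space is then also the common kernel of the differentials of $G\mapsto I_G(s)$ at $F$, for $s\in\mathcal S$. These differentials span a space of dimension $N-3$. By analyticity, almost every choice of $T$ of them spans it.

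Thus $d\mathbf b$ is injective on the normal space to the orbit. For $G$ near the orbit, this gives
$$\min_U\|G-F\circ U\|\le C'\,\|\mathbf b(G)-\mathbf b(F)\|.$$
Compactness and the first statement extend the inequality to all of $\mathcal K$, with a larger constant. A minimizer satisfies $\|\mathbf b(G)-\mathbf b(F)\|\le2\|\varepsilon\|$, which proves the second statement.

Finally, the analytic map $\mathbf b$ has locally constant rank almost everywhere. If $T<N-3$, its fibers there have dimension greater than three, so they are not single orbits. ∎

## 4. Conclusions

We have shown that a solution scattering curve determines a generic spherical harmonic envelope at every order $L\ge3$. This establishes the uniqueness observed numerically in [22]. One more intensity than the number of parameters modulo rotations is enough to make the global minimizers of the least-squares problem identify the particle.

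The result concerns homogeneous particles and competitors of order at most $L$. It makes no assertion about exceptional envelopes or about $L\le2$. We do not estimate the stability constant, which may grow rapidly with $L$, and we do not show that descent or splitting methods reach a global minimizer of (1.2).

## References

[1] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, *Singularities of Differentiable Maps, Vol. II*, Birkhäuser, 1988.

[2] M. Belkin and K. Sinha, *Polynomial learning of distribution families*, arXiv:1004.4864.

[3] T. Bendory, N. Dym, D. Edidin, and A. Suresh, *A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM*, arXiv:2405.04354.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] M. Boutin and G. Kemper, *On reconstructing n-point configurations from the distribution of distances or areas*, Adv. Appl. Math., 32 (2004).

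[6] S. A. Broughton, *Milnor numbers and the topology of polynomial hypersurfaces*, Invent. Math., 92 (1988).

[7] P. Deligne, *Théorie de Hodge II*, Publ. Math. IHÉS, 40 (1971).

[8] P. Deligne, *Un théorème de finitude pour la monodromie*, in Discrete Groups in Geometry and Analysis, Birkhäuser, 1987.

[9] J.-P. Demailly and J. Kollár, *Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds*, Ann. Sci. École Norm. Sup., 34 (2001).

[10] R. Donagi, *Generic Torelli for projective hypersurfaces*, Compositio Math., 50 (1983).

[11] K. Engel and B. Laasch, *The modulus of the Fourier transform on a sphere determines 3-dimensional convex polytopes*, arXiv:2009.10414.

[12] H. S. Kim and F. Gabel, *Uniqueness of models from small-angle scattering data: the impact of a hydration shell and complementary NMR restraints*, Acta Cryst. D, 71 (2015).

[13] C. L. Mallows and J. M. C. Clark, *Linear-intercept distributions do not characterize plane sets*, J. Appl. Probab., 7 (1970).

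[14] F. Mémoli and T. Needham, *Gromov–Monge quasi-metrics and distance distributions*, arXiv:1810.09646.

[15] J. O'Hara, *Identification of generic polygonal domains by integral-geometric invariants*, arXiv:2608.02288.

[16] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32 (1984).

[17] P. J. Rabier, *Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds*, Ann. of Math., 146 (1997).

[18] B. Roig-Solvas, L. Makowski, and D. H. Brooks, *A proximal operator for multispectral phase retrieval problems*, arXiv:1808.05194.

[19] E. D. Sontag, *For differential equations with r parameters, 2r+1 experiments are enough for identification*, J. Nonlinear Sci., 12 (2002).

[20] H. B. Stuhrmann, *Ein neues Verfahren zur Bestimmung der Oberflächenform und der inneren Struktur von gelösten globulären Proteinen aus Röntgenkleinwinkelmessungen*, Z. Phys. Chem. Neue Folge, 72 (1970).

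[21] D. I. Svergun and H. B. Stuhrmann, *New developments in direct shape determination from small-angle scattering. 1. Theory and model calculations*, Acta Cryst. A, 47 (1991).

[22] D. I. Svergun, V. V. Volkov, M. B. Kozin, and H. B. Stuhrmann, *New developments in direct shape determination from small-angle scattering. 2. Uniqueness*, Acta Cryst. A, 52 (1996).

[23] P. Waksman, *Plane polygons and a conjecture of Blaschke's*, Adv. Appl. Probab., 17 (1985).
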